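\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\lo}{\underline{S}}
\newcommand{\up}{\overline{S}}

\begin{document}

\title{\bf Sparsified Confidence Intervals below the Selection Threshold: Optimal Rates under Uniform Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsified simultaneous confidence intervals report $[0,0]$ for most coefficients of a linear model and sort the remaining covariates into significant and plausible ones. Their existing theory passes through consistent selection. Under the compatibility condition, it asks that the $s$ nonzero coefficients be of order $s\sqrt{\log p/n}$. How much weaker can the signals be, and how many covariates must stay plausible once selection becomes impossible? We answer both questions, up to absolute constants, for fixed designs with compatibility constant $\phi$ at every set of $s$ covariates. Upper bounds $s$ and $\sigma$ on the sparsity and the noise level, and a lower bound $a$ on the signals, are taken as known. If $a\ge C\sigma\phi^{-1}\sqrt{\log(p/\alpha)/n}$, we construct intervals with finite-sample coverage $1-\alpha$, at most $3s$ of which differ from $[0,0]$. The number of plausible covariates is at most a constant times $W=r\log\{(1+r)/\alpha\}$, where $r=s\sigma^2/(n\phi^2a^2)$. For Gaussian errors, $\phi\le1/6$ and $n\ge Cs\log p$, the signal condition is necessary when $p\ge6s$ is large, and the rate $W$ is minimax when $W$ is large. If compatibility is assumed only at the true model and $p\ge s^2$ is large, an extra factor $\sqrt s$ in the signal is unavoidable. Our main tool is a randomized selector whose output contains the true model and is nearly independent of the data. It takes exponential time.
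\end{abstract}

\section{Introduction}\label{sec:intro}

In a sparse regression with $p$ covariates and $n$ observations, the data may settle the status of most covariates and leave a few undecided. A useful report should say which are which. This article determines how small the undecided group can be made under the compatibility condition, one of the weakest design conditions used in the theory of the Lasso \citep{vdGB09}.

On the side of the coefficients, \citet{ZC17} and \citet{DBZ17} bootstrap the debiased Lasso, which gives every coefficient an interval of positive length. \citet{ZQW23} propose sparsified simultaneous confidence intervals (SSCI), in which most intervals are $[0,0]$. Their coverage theorem assumes a consistent selector. For their recommended selector \citep{LW18}, the assumptions include compatibility and a minimal signal of order $s\sqrt{\log p/n}$, where $s$ is the sparsity. The same order appears in the standard guarantee that the Lasso retains all true covariates, because under compatibility the largest coordinate error is bounded through the $\ell_1$ error \citep[Theorem 6.1]{BvdG11}. For normal means, \citet{NC20} find the signal strength needed for sparse confidence sets among rules that act on each coordinate separately.

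On the side of the model, \citet{FY15} and \citet{CB17} collect the models that pass a goodness-of-fit test. \citet{Li19} enclose the true model between two nested models, called model confidence bounds. \citet{Ver12} studies limits on reducing the number of covariates in very high dimensions. When the sparse eigenvalues of the design are well behaved, signals of order $\sqrt{\log p/n}$ already permit exact selection \citep{Wai09,Zha10,NT20}. Compatibility, however, allows sparse eigenvalues of order $1/s$. The separation arguments used for best subset selection \citep{Wai09,SPZ12} then ask for $\sqrt{s\log p/n}$.

This leaves open whether sparse intervals need any power of $s$ in the signal. We show that they do not, provided compatibility holds at every set of $s$ covariates. Signals of order $\sqrt{\log p/n}$ suffice, although at that strength the design may admit no consistent selector.

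For a concrete case, take $p=n^2$ and $s=n^{0.4}$, let the signals be at least $n^{-0.4}$, and fix the noise level, the confidence level and a small compatibility constant. The condition of \citet{ZQW23} would require signals of order $n^{-0.1}\sqrt{\log n}$. Our intervals are valid at $n^{-0.4}$ and leave only $O(n^{0.2}\log n)$ covariates undecided, a vanishing fraction of $s$. On some compatible designs every valid method leaves that many.

The article makes three contributions, all for known bounds on the sparsity, the noise level and the minimal signal. First, we find the order of the signal needed to shrink all but $3s$ intervals to $[0,0]$ under uniform compatibility, and we show what changes when compatibility holds only at the true model. Second, above that signal level we find the minimax order of the number of plausible covariates, including its dependence on the confidence level. Third, we construct a selector that is nearly independent of the data from which it is computed, so that least squares intervals can be built on the same data. These results concern statistical limits. The constants are large and the selector is not computationally efficient.

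Section \ref{sec:main} presents the intervals and the theorems. Section \ref{sec:select} describes the selector, and Section \ref{sec:designs} gives the designs used in the lower bounds. Section \ref{sec:conc} concludes. All proofs are in the supplementary material that follows it.

\section{Inference below the Selection Threshold}\label{sec:main}

Let $y=X\beta^0+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is fixed and has columns $X_j$. Write $S_0$ for the support of $\beta^0$. For given $1\le s<p$ and $a>0$, the parameter space is
\[
\Theta=\{\beta:\ \|\beta\|_0\le s,\ \ |\beta_j|\ge a\text{ whenever }\beta_j\ne0\}.
\]
The upper bounds assume only that $\EE e^{x^T\varepsilon}\le e^{\sigma^2\|x\|^2/2}$ for all $x$, with $\sigma$ known. The lower bounds take $\varepsilon\sim N(0,\sigma^2I_n)$. Throughout, $0<\alpha\le1/4$, $\|\cdot\|$ is the Euclidean norm, $P_A$ is the orthogonal projection onto the span of $\{X_j:j\in A\}$, and $c,C$ are positive absolute constants.

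The design is \emph{compatible at $T$} with constant $\phi$ if
\[
\|\delta_T\|_1^2\le \frac{|T|\,\|X\delta\|^2}{n\phi^2}
\qquad\text{whenever }\|\delta_{T^c}\|_1\le3\|\delta_T\|_1 .
\]
Let $\mathcal X(s,\phi)$ be the class of designs with $\max_j\|X_j\|^2\le n$ that are compatible with constant $\phi$ at every $T$ of size $s$. We call these designs \emph{uniformly compatible}. Our rates are expressed through
\[
r=\frac{s\sigma^2}{n\phi^2a^2},\qquad W=r\log\frac{1+r}{\alpha}.
\]

\subsection{Construction of the Intervals}

Possibly randomized intervals $I_1,\dots,I_p$ are \emph{valid} if they cover all coordinates of $\beta^0$ with probability at least $1-\alpha$, for every $\beta^0\in\Theta$. In the terminology of \citet{ZQW23}, covariate $j$ is significant if $0\notin I_j$, unimportant if $I_j=[0,0]$, and plausible otherwise.

Let $\lo$ be the set of significant covariates and $\up$ the set of significant or plausible ones. Valid intervals give
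\begin{equation}\label{eq:valid}
\PP(\lo\subseteq S_0\subseteq\up)\ge1-\alpha\qquad\text{for all }\beta^0\in\Theta.
\end{equation}
Any nested pair satisfying \eqref{eq:valid} is called a pair of valid model confidence bounds. Its width is $w=|\up\setminus\lo|$, the number of plausible covariates.

Algorithm \ref{alg:int} refits a selected model on the same data. It spends more of the error probability on coefficients with large variance, and then discards values that $\Theta$ excludes.

\begin{algorithm}[h]
\caption{Sparsified intervals after randomized selection}\label{alg:int}
\begin{description}\setlength\itemsep{0em}
\item[Input:] $y$, $X$, $s$, $a$, $\sigma$, $\alpha$.
\item[Output:] Intervals $I_1,\dots,I_p$.
\item[Step 1:] Draw a model $\hat A$ by Algorithm \ref{alg:sel} with tolerance $\eta=\alpha/2$. Put $I_j=[0,0]$ for $j\notin\hat A$. If the columns of $X_{\hat A}$ are linearly dependent, put $I_j=\mathbb R$ for $j\in\hat A$ and stop.
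\item[Step 2:] Compute the least squares estimate $\tilde\beta$ on $\hat A$. For $j\in\hat A$ let $v_j=\sigma^2[(X_{\hat A}^TX_{\hat A})^{-1}]_{jj}$, and let $V=\sum_{j\in\hat A}v_j$.
\item[Step 3:] For $j\in\hat A$ let $t_j=[2v_j\log\{4V/(\alpha v_j)\}]^{1/2}$.
\item[Step 4:] Let $I_j$ be the convex hull of $[\tilde\beta_j-t_j,\tilde\beta_j+t_j]\cap(\{0\}\cup\{x:|x|\ge a\})$, or $[0,0]$ if this set is empty.
\end{description}
\end{algorithm}

\subsection{Theoretical Properties}

The first theorem describes the selector. Its second part uses the signal condition
\begin{equation}\label{eq:signal}
a\ge\frac{16\sigma}{\phi}\sqrt{\frac{\log(8p^2/\eta)}{n}} .
\end{equation}

\begin{theorem}\label{thm:sel}
Let $\hat A$ be the output of Algorithm \ref{alg:sel} with tolerance $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every design and every $\beta^0\in\Theta$, there is a random set $A^*\supseteq S_0$, independent of $y$, such that the laws of $(y,\hat A)$ and $(y,A^*)$ are within total variation distance $\eta$.
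\item[(b)] If $X\in\mathcal X(s,\phi)$ and \eqref{eq:signal} holds, then $\hat A$ and $A^*$ always have at most $3s$ elements.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1.} A consistent selector is close to the constant $S_0$, which is why one may refit on the same data. Refitting needs less than that. It is enough for the selected model to be close to a superset of $S_0$ that is independent of the noise. \citet{ZWS21} give conditions under which the Lasso model is nearly deterministic, and \citet{ZJ23} correct post-selection intervals through randomized stability. Theorem \ref{thm:sel} gives near independence for every design, together with the screening property, and it avoids the sample splitting of \citet{WR09}.

\begin{corollary}[Nominal coverage]\label{cor:exact}
Assume the conditions of Theorem \ref{thm:sel}(b), $n>3s$ and $0\ne\beta^0\in\Theta$. Let the errors be i.i.d.\ centered Gaussian with unknown variance in $(0,\sigma^2]$. Compute the classical level $1-\alpha$ maximum-$|t|$ intervals on $\hat A$ as if $\hat A$ were fixed, and report $[0,0]$ elsewhere. Their simultaneous coverage is within $\eta$ of $1-\alpha$.
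\end{corollary}

\begin{theorem}\label{thm:upper}
The intervals of Algorithm \ref{alg:int} are valid for every design. If $X\in\mathcal X(s,\phi)$ and \eqref{eq:signal} holds with $\eta=\alpha/2$, then they always satisfy
\[
|\up|\le3s,\qquad w\le CW,\qquad
\sum_{j=1}^p\mathrm{length}(I_j)\le\frac{20\,s\sigma}{\phi}\sqrt{\frac{\log(12s/\alpha)}{n}} .
\]
\end{theorem}

\noindent\textbf{Remark 2.} The dimension $p$ enters only through \eqref{eq:signal}. For fixed $\phi$, the total length has the order of Bonferroni intervals for $s$ known orthogonal covariates. The algorithm does not use $\phi$. It does use $s$, $a$ and $\sigma$, which the bootstrap method of \citet{ZQW23} does not.

\subsection{Lower Bounds and Model Insights}

\citet{ZQW23} use $w$ as a measure of selection uncertainty and plot it against the confidence level. The next theorem shows that $W$ is the minimax order of that curve. Both theorems in this subsection apply to all procedures.

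\begin{theorem}\label{thm:width}
Let $\phi\le1/6$, $n\ge Cs\log p$ and $W\ge C$, and let \eqref{eq:signal} hold with $\eta=\alpha/2$. There is $X\in\mathcal X(s,\phi)$ such that, under Gaussian errors, all valid model confidence bounds satisfy
\[
\sup_{\beta^0\in\Theta}\PP(w\ge cW)\ge\tfrac12 .
\]
This design is compatible with constant $\phi$ at every set of at most $s$ covariates.
\end{theorem}

\noindent\textbf{Remark 3.} Taking $\lo=\up$ shows that no selector on this design is correct with probability $1-\alpha$ throughout $\Theta$. For fixed $\alpha$, the theorem covers the range
\[
C\log(p/\alpha)\le n\phi^2a^2/\sigma^2\le cs .
\]
In this range, uniform validity cannot be derived from selection consistency.

\begin{theorem}\label{thm:signal}
Let $X$ be any design, let the errors be Gaussian, and put $\mu=a\max_j\|X_j\|/\sigma$. Suppose that valid model confidence bounds satisfy $\PP(|\up|\le L)\ge1/2$ for all $\beta^0\in\Theta$. Then
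\[
L\ge\min\Big\{\frac p2,\ \frac{sp\,e^{-2\mu^2}}{1024\,\alpha}\Big\}.
\]
\end{theorem}

\begin{corollary}[Necessary signal]\label{cor:signal}
Let $\phi\le1/6$, $n\ge Cs\log p$ and $p\ge6s$. For some $X\in\mathcal X(s,\phi)$ and Gaussian errors, valid bounds with $|\up|\le3s$ exist only if
\[
n\phi^2a^2/\sigma^2\ge\tfrac1{72}\log\{p/(3072\alpha)\}.
\]
\end{corollary}

Thus \eqref{eq:signal} has the right order once $p/\alpha$ is large. Letting $a\to0$ in Theorem \ref{thm:signal} also shows that some lower bound on the signals must be assumed. Without one, uniform validity forces $L\ge cp$.

\subsection{Comparison with Compatibility at the True Model}

\citet{LW18} and \citet{ZQW23} assume compatibility only at $S_0$. Let $\Theta_X$ consist of the $\beta\in\Theta$ whose support has exactly $s$ elements and is a set at which $X$ is compatible with constant $\phi$.

\begin{theorem}\label{thm:local}
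\begin{enumerate}
\item[(a)] Let $\phi\le1/6$ and $n\ge Cs\log p$, and let the errors be Gaussian. There is a design with $\max_j\|X_j\|^2\le n$ and the following property. If $\PP(S_0\subseteq\up)\ge1-\alpha$ and $\PP(|\up|\le L)\ge1/2$ throughout $\Theta_X$, then $L\ge(p-s+1)e^{-36/r}/16$.
\item[(b)] For every design and every $\beta^0\in\Theta_X$, if $1/r>16\log(8p^2/\alpha)$, then the compatible set of size $s$ with the smallest residual sum of squares equals $S_0$ with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Part (b) is the usual best subset argument, included to show that part (a) is tight. For fixed $\alpha$ and large $p\ge s^2$, the signal needed for $|\up|\le3s$ therefore has order $\sigma\phi^{-1}\sqrt{s\log p/n}$ under compatibility at $S_0$. It has order $\sigma\phi^{-1}\sqrt{\log p/n}$ under uniform compatibility.

\section{Selection by Sampling Closed Models}\label{sec:select}

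Below the selection threshold, a true covariate may leave no visible trace in $y$ once the others are fitted. It must then be retained because of its position in the design. \citet{KKMR23,KKMR24} also locate troublesome covariates from the design, in order to improve prediction when the covariance has few outlying eigenvalues or admits a good rescaling. In our setting the troublesome covariates depend on the unknown model, so we attach them to each candidate model separately.

Put $\Lambda=4\log(8p^2/\eta)$. A set $K\subseteq A^c$ with $1\le|K|\le s$ is \emph{weak over $A$} if some $\delta$ supported in $A\cup K$ satisfies
\[
\min_{j\in K}|\delta_j|\ge a,\qquad \|X\delta\|^2\le4\Lambda\sigma^2|K| .
\]
We call such a $\delta$ a witness. A model $A$ is \emph{closed} if no set is weak over it. To form $\mathrm{cl}(A)$, repeatedly add the lexicographically first weak set until the model is closed.

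A \emph{list} $u$ is a finite sequence of indices in $\{1,\dots,p\}$, with repetitions allowed. Write $|u|$ for its length and $uj$ for $u$ followed by $j$. Each list defines a closed model through
\[
A(\emptyset)=\mathrm{cl}(\emptyset),\qquad A(uj)=\mathrm{cl}\big(A(u)\cup\{j\}\big).
\]
These models do not depend on $y$. The response enters only through a goodness-of-fit test. A model $A$ \emph{passes} if
\[
\|(P_{A\cup H}-P_A)y\|^2\le\Lambda\sigma^2|H|\quad\text{for all }H\subseteq A^c\text{ with }1\le|H|\le s .
\]

\begin{algorithm}[h]
\caption{Sampling a closed model}\label{alg:sel}
\begin{description}\setlength\itemsep{0em}
\item[Input:] $y$, $X$, $s$, $a$, $\sigma$, $\eta$.
\item[Output:] A model $\hat A$.
\item[Step 1:] Find the lists $u$ with $|u|\le2s$ for which $A(u)$ passes. If there are none, return $\emptyset$.
\item[Step 2:] Draw one of these lists with probability proportional to $\pi(u)=p^{-2|u|}$, and return $A(u)$.
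\end{description}
\end{algorithm}

The sampling step is related to exponential weighting with a sparsity prior \citep{RT11} and to the exponential mechanism \citep{MT07}. It differs in two ways. The weight is charged to the list, so covariates added by closure are free. Also, a model that passes gains nothing from fitting better, so the noise has almost no influence on the choice among supersets of $S_0$.

The reason for working with lists is that they can be repaired. If $A(u)$ misses $h$ true covariates, appending them changes the weight by exactly $p^{-2h}$, however many further covariates the closure brings in. This replaces a union bound over all closed models.

\section{Least Favorable Designs}\label{sec:designs}

Each design below has the form $X=6\phi\sqrt n\,G$, where $G$ has columns of unit length. The columns of $X$ have squared norm $n$ when $\phi=1/6$. Smaller $\phi$ is reached by scaling, and the columns need not be centered.

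\medskip\noindent\textbf{Example 1} (Nearly orthogonal covariates). If $q\le p$ and $N\ge Cs\log p$, there is an $N\times q$ matrix $R$ with entries $\pm N^{-1/2}$ such that
\[
\tfrac12\|x\|\le\|Rx\|\le\tfrac32\|x\|\qquad\text{whenever }\|x\|_0\le577s .
\]
This follows from Lemma 5.1 of \citet{BDDW08} and a union bound over supports.

\medskip\noindent\textbf{Example 2} (A hub and its spokes). Let $e_0,\dots,e_b$ be the standard basis of $\mathbb R^{b+1}$, with $b\ge1$. The block $B_b$ has a hub column $e_0$ and spoke columns $(e_0+\sqrt{63}\,e_i)/8$ for $1\le i\le b$. The vector $d=(1,-8/b,\dots,-8/b)^T$ satisfies
\begin{equation}\label{eq:hub}
\|B_bd\|^2=63/b .
\end{equation}
No two columns have inner product above $1/8$, yet the hub is nearly redundant when all its spokes are in the model. Theorem \ref{thm:width} uses about $cW$ such blocks.

\medskip\noindent\textbf{Example 3} (One cluster of similar covariates). Take $R$ from Example 1 with $N=n-s$ and $q=p-s+1$. Let $G$ be block diagonal. Its first block is $I_{s-1}$, and its second block has columns $(\sqrt{1-1/s},\,s^{-1/2}R_j^T)^T$. This design is used in Theorem \ref{thm:local}(a).

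\section{Conclusion}\label{sec:conc}

With known $s$, $a$ and $\sigma$, uniform compatibility permits valid sparse intervals at the signal order familiar from orthogonal designs. The cost of the weak design condition appears in the number of plausible covariates. Under the conditions of Theorem \ref{thm:width}, the minimax order of this number is $r\log\{(1+r)/\alpha\}$.

Several questions remain. Algorithm \ref{alg:sel} enumerates $p^{O(s)}$ lists, and we make no claim about polynomial time methods. We have not found the sharp constant in \eqref{eq:signal}. It would also be useful to extend Theorem \ref{thm:sel} to generalized linear models. The proof of its first part needs only closed models and a test whose error decays exponentially in the number of omitted covariates.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Technical Proofs}

Put $\theta=\eta/(5p^2)$ and $\kappa=4\phi^{-1}\sqrt{s/n}$. Then $\kappa^2\sigma^2=16ra^2$, and \eqref{eq:signal} is equivalent to $64\Lambda r\le s$.

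\begin{lemma}\label{lem:noise}
If $P$ is a fixed orthogonal projection of rank at most $h$, then $\PP(\|P\varepsilon\|^2>\Lambda\sigma^2h)\le\theta^h$.
\end{lemma}

\begin{proof}
Let $g\sim N(0,I_n)$ be independent of $\varepsilon$. Then
\[
\EE e^{\|P\varepsilon\|^2/(4\sigma^2)}=\EE e^{g^TP\varepsilon/(\sqrt2\sigma)}\le\EE e^{\|Pg\|^2/4}\le2^{h/2}.
\]
Markov's inequality bounds the probability by $(\sqrt2e^{-\Lambda/4})^h$, and $\sqrt2e^{-\Lambda/4}=\sqrt2\eta/(8p^2)\le\theta$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $X\in\mathcal X(s,\phi)$. Then $\|\delta\|_1\le\kappa\|X\delta\|$ whenever $\|\delta\|_0\le4s$. Moreover, if $1\le|A|\le4s$, then $Q=X_A^TX_A$ is invertible and $\mathrm{tr}\,Q^{-1}\le\kappa^2$.
\end{lemma}

\begin{proof}
Let $T$ index the $s$ entries of $\delta$ that are largest in absolute value. Then $\|\delta_{T^c}\|_1\le3\|\delta_T\|_1$, so compatibility gives $\|\delta\|_1\le4\|\delta_T\|_1\le\kappa\|X\delta\|$. In particular $Q$ is invertible.

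For $z\in\{-1,1\}^A$, take $\delta=Q^{-1}z$, extended by zero outside $A$. Then
\[
z^TQ^{-1}z=\|X\delta\|^2=z^T\delta_A\le\|\delta\|_1\le\kappa\|X\delta\|.
\]
Hence $z^TQ^{-1}z\le\kappa^2$. Averaging over $z$ gives the trace bound.
\end{proof}

\begin{lemma}\label{lem:size}
If $X\in\mathcal X(s,\phi)$ and \eqref{eq:signal} holds, then $|A(u)|\le3s$ for every list with $|u|\le2s$.
\end{lemma}

\begin{proof}
Let $K_1,K_2,\dots$ be all the weak sets added in the construction of $A(u)$, in order, and let $\delta^1,\delta^2,\dots$ be witnesses for them. The sets are disjoint. Put $m_i=|K_1|+\dots+|K_i|$ and $m_0=0$. We show by induction that $m_i\le s$.

Suppose $m_{i-1}\le s$. The witnesses $\delta^1,\dots,\delta^i$ are supported on the entries of $u$ together with $K_1\cup\dots\cup K_i$. This set has at most $2s+s+s=4s$ elements. Let $\delta=\sum_{l\le i}z_l\delta^l$, where the $z_l$ are independent uniform signs. For $j\in K_l$, Jensen's inequality conditional on $z_l$ gives $\EE|\delta_j|\ge|\delta^l_j|\ge a$. By Lemma \ref{lem:sparse},
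\[
am_i\le\EE\|\delta\|_1\le\kappa\big(\EE\|X\delta\|^2\big)^{1/2}
=\kappa\Big(\sum_{l\le i}\|X\delta^l\|^2\Big)^{1/2}\le\kappa\,(4\Lambda\sigma^2m_i)^{1/2}.
\]
Therefore $m_i\le64\Lambda r\le s$, which completes the induction. Since $A(u)$ consists of the entries of $u$ and the sets $K_l$, it has at most $3s$ elements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
Call a list \emph{short} if $|u|\le2s$. Let $h(u)=|S_0\setminus A(u)|$, and call $u$ \emph{good} if $h(u)=0$. Let $M$ be the total $\pi$-weight of the short good lists. A list that enumerates $S_0$ is short and good, so $M\ge p^{-2s}$. Draw a short good list $u^*$ with probability $\pi(u^*)/M$, independently of $y$, and put $A^*=A(u^*)$. Part (b) now follows from Lemma \ref{lem:size}. We prove part (a) in three steps.

\emph{Step 1: the weight of lists that miss $h$ covariates.} The lists that are not short have total weight
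\[
\sum_{l>2s}p^l\,p^{-2l}=\frac{p^{-2s}}{p-1}\le M .
\]
So the good lists of all lengths have total weight at most $2M$.

Fix $h\ge1$. To each short list $u$ with $h(u)=h$, append the elements of $S_0\setminus A(u)$ in increasing order. The resulting list is good, because $A(vj)\supseteq A(v)\cup\{j\}$ for every list $v$ and index $j$. Its weight is $p^{-2h}\pi(u)$. The map is injective, since deleting the last $h$ entries recovers $u$. Hence
\begin{equation}\label{eq:weight}
\sum_{u\text{ short},\ h(u)=h}\pi(u)\le2p^{2h}M .
\end{equation}

\emph{Step 2: the error probabilities of the test.} Fix $u$ and write $A=A(u)$, a nonrandom set. If $u$ is good, then $(P_{A\cup H}-P_A)y=(P_{A\cup H}-P_A)\varepsilon$ for every $H$. Lemma \ref{lem:noise} and a union bound show that $A$ fails with probability at most $\sum_{h\ge1}(p\theta)^h\le p^2\theta$.

Now suppose $h(u)=h\ge1$, and take $H=S_0\setminus A$. Then
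\[
(P_{A\cup H}-P_A)X\beta^0=(I-P_A)X\beta^0=X\delta
\]
for some $\delta$ that agrees with $\beta^0$ outside $A$. This $\delta$ is supported in $A\cup H$ and has $|\delta_j|\ge a$ on $H$. Since $A$ is closed and $h\le s$, we must have $\|X\delta\|>2\sigma\sqrt{\Lambda h}$. So $A$ can pass only if $\|(P_{A\cup H}-P_A)\varepsilon\|>\sigma\sqrt{\Lambda h}$. By Lemma \ref{lem:noise}, this has probability at most $\theta^h$.

\emph{Step 3: total variation.} On the short lists, define
\[
f_y(u)=\pi(u)\mathbf 1\{A(u)\text{ passes}\},\qquad f(u)=\pi(u)\mathbf 1\{u\text{ is good}\}.
\]
By \eqref{eq:weight} and Step 2,
\[
\EE\|f_y-f\|_1\le p^2\theta M+2M\sum_{h\ge1}(p^2\theta)^h\le5p^2\theta M=\eta M .
\]
If $F=\|f_y\|_1>0$, then
\[
\Big\|\frac{f_y}F-\frac fM\Big\|_1\le\frac{|M-F|}M+\frac{\|f_y-f\|_1}M\le\frac{2\|f_y-f\|_1}M .
\]
So, given $y$, the laws of $\hat A$ and $A^*$ are within total variation distance $\|f_y-f\|_1/M$. This remains true when $F=0$, since the bound then equals one. Taking the expectation over $y$ proves part (a).
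\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Each value of $A^*$ is nonempty, contains $S_0$, and has fewer than $n$ elements. Its columns are linearly independent by Lemma \ref{lem:sparse}. Since $A^*$ is independent of $y$, the maximum-$|t|$ intervals on $A^*$ have coverage exactly $1-\alpha$. Apply Theorem \ref{thm:sel}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Coverage.} Run Algorithm \ref{alg:int} with a fixed $A\supseteq S_0$ in place of $\hat A$. If the columns of $X_A$ are dependent, coverage is certain. Otherwise
\[
\PP(|\tilde\beta_j-\beta^0_j|>t_j)\le2e^{-t_j^2/(2v_j)}=\frac{\alpha v_j}{2V},
\]
and these bounds sum to $\alpha/2$. Step 4 of the algorithm never discards the true value. Thus the intervals based on $A^*$ fail with probability at most $\alpha/2$. By Theorem \ref{thm:sel}(a), those based on $\hat A$ fail with probability at most $\alpha$.

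\emph{Number of plausible covariates.} Under the further assumptions, $|\up|\le|\hat A|\le3s$. We may assume $\hat A\ne\emptyset$. By Lemma \ref{lem:sparse}, $X_{\hat A}$ has full column rank and $V\le16ra^2$. Put $\rho_j=v_j/V$ and $\psi(x)=x\log\{4/(\alpha x)\}$. Then $t_j^2=2V\psi(\rho_j)$, and $\psi$ is increasing on $(0,1]$.

If $j$ is plausible, the set in Step 4 of the algorithm contains two points at distance at least $a$. Hence $2t_j\ge a$ and $\psi(\rho_j)\ge1/(128r)$. If $w\ge1$, some plausible $j$ has $\rho_j\le1/w$, and so
\[
w\le128r\log(4w/\alpha).
\]
Insert the inequality $\log w\le\log\{256(1+r)\}+w/\{256(1+r)\}$ and rearrange. This gives
\[
w\le256\,r\log\{1024(1+r)/\alpha\}\le1536\,W,
\]
where the last step uses $\alpha\le1/4$.

\emph{Length.} The entropy of $(\rho_j)$ is at most $\log(3s)$, so $\sum_j\psi(\rho_j)\le\log(12s/\alpha)$. By the Cauchy--Schwarz inequality,
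\[
\sum_{j\in\hat A}2t_j\le2\{6sV\log(12s/\alpha)\}^{1/2}.
\]
The stated bound follows from $V\le16s\sigma^2/(n\phi^2)$ and $2\sqrt{96}<20$.
\end{proof}

\begin{lemma}\label{lem:design}
Let $G$ be block diagonal with $n$ rows, with every block taken from Example 1 or Example 2. Then $6\phi\sqrt n\,G$ is compatible with constant $\phi$ at every $T$ with $|T|\le s$. For $G$ in Example 3, the same holds at each $T_j=\{1,\dots,s-1,j\}$ with $s\le j\le p$.
\end{lemma}

\begin{proof}
It suffices to prove that, for all $\delta$,
\begin{equation}\label{eq:add}
\|\delta_T\|_1\le3\sqrt{|T|}\,\|G\delta\|+\|\delta\|_1/8 .
\end{equation}
Indeed, $\|\delta\|_1\le4\|\delta_T\|_1$ on the cone, so \eqref{eq:add} gives $\|\delta_T\|_1\le6\sqrt{|T|}\,\|G\delta\|$ there.

For $R$ we use the decomposition of \citet{CRT06}. Split $T^c$ into consecutive groups $J_1,J_2,\dots$ of size $576s$, the last possibly smaller, in decreasing order of $|\delta_j|$. Then $\sum_{i\ge2}\|\delta_{J_i}\|\le\|\delta\|_1/(24\sqrt s)$, and
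\[
\tfrac12\|\delta_{T\cup J_1}\|\le\|R\delta\|+\tfrac32\sum_{i\ge2}\|\delta_{J_i}\| .
\]
It follows that
\begin{equation}\label{eq:rip}
\|\delta_T\|_1\le2\sqrt{|T|}\,\|R\delta\|+\|\delta\|_1/8 .
\end{equation}

For $B_b$, the first coordinate of $B_b\delta$ gives $|\delta_0|\le\|B_b\delta\|+\|\delta\|_1/8$. The other coordinates give $\|\delta_{T\setminus\{0\}}\|_1\le(8/\sqrt{63})\sqrt{|T|}\,\|B_b\delta\|$. So each block satisfies \eqref{eq:add}. Summing over blocks and applying the Cauchy--Schwarz inequality proves \eqref{eq:add} for $G$.

In Example 3, we have $\sum_{i<s}|\delta_i|\le\sqrt s\,\|G\delta\|$. Applying \eqref{eq:rip} to a single index gives $|\delta_j|\le2\sqrt s\,\|G\delta\|+\|\delta\|_1/8$ for $j\ge s$. The sum of these two bounds is \eqref{eq:add} for $T_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Condition \eqref{eq:signal} gives $r\le s/\log(p/\alpha)$. Hence $1+r\le p$ and $r\le W\le s$. Put
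\[
m=\lfloor W/14000\rfloor,\qquad b=\lfloor s/m\rfloor-1 .
\]
For large $W$ we have $1\le m\le s/2$. Consequently $b\ge\max\{1,s/(3m)\}$ and $m(b+1)\le s$. Let $G$ consist of $m$ diagonal blocks $B_b$, together with one block from Example 1 on the remaining rows and columns. By Lemma \ref{lem:design}, $X=6\phi\sqrt n\,G$ has the required compatibility.

Let $d^i$ be the vector $d$ of Example 2 placed in block $i$. Let $\beta^*$ equal $9a$ on all spokes and zero elsewhere. Draw $\omega$ uniformly from $\{0,1\}^m$, and put
\[
\beta^0=\beta^*+a\sum_{i=1}^m\omega_id^i .
\]
Then $\beta^0\in\Theta$, and hub $i$ belongs to $S_0$ exactly when $\omega_i=1$. The vectors $aXd^i/\sigma$ are orthogonal. By \eqref{eq:hub}, their common length $\tau$ satisfies
\[
\tau^2=\frac{36\cdot63\,s}{br}\le\frac{6804\,m}{r}\le\frac12\log\frac{1+r}\alpha .
\]
Projecting $(y-X\beta^*)/\sigma$ onto their directions gives sufficient statistics $Y_i=\tau\omega_i+\xi_i$, with independent standard normal $\xi_i$. Given $y$ and any auxiliary randomization, the $\omega_i$ are independent with log odds $\tau Y_i-\tau^2/2$.

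Call hub $i$ \emph{ambiguous} if its log odds are at most $2+\tau^2$ in absolute value. This holds whenever $|\xi_i|\le2$. Since $\PP(|\xi_i|>2)<0.05$, Markov's inequality shows that at least $m/2$ hubs are ambiguous with probability at least $0.9$. For an ambiguous hub, each value of $\omega_i$ has posterior probability at least $1/(1+e^{2+\tau^2})\ge e^{-\tau^2}/9$.

Let $E$ be the event that at least $m/2$ hubs are ambiguous and $w<m/4$. On $E$, at least $m/4$ ambiguous hubs lie outside $\up\setminus\lo$. For each of them, coverage forces one particular value of $\omega_i$. So on $E$ the posterior probability of noncoverage is at least
\[
1-e^{-x}\ge\frac{x}{1+x},\qquad x=\frac{me^{-\tau^2}}{36}.
\]
Averaging \eqref{eq:valid} over $\omega$ gives $\PP(E)\le\alpha(1+1/x)$. Also $\alpha e^{\tau^2}\le\sqrt{1+r}\le\sqrt{1+W}$. Therefore
\[
\PP(w<m/4)\le0.1+\alpha+\frac{36\sqrt{1+W}}{m}\le\frac12
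\]
once $W$ exceeds an absolute constant. This is an average over $\omega$, so the bound holds for at least one $\omega$. Finally, $m/4\ge cW$.
\end{proof}

The remaining lower bounds use a standard consequence of the Cauchy--Schwarz inequality. If $Q$ and $Q'$ are Gaussian laws with covariance $\sigma^2I_n$ and means at distance at most $\mu\sigma$, then
\begin{equation}\label{eq:shift}
Q(E)^2\le e^{\mu^2}Q'(E)
\end{equation}
for every event $E$. This includes events that depend on independent randomization.

\begin{proof}[Proof of Theorem \ref{thm:signal} and Corollary \ref{cor:signal}]
Assume $L\le p/2$. For $|T|\le s$, let $\PP_T$ be the law when $\beta^0$ equals $a$ on $T$ and zero elsewhere. Then
\begin{equation}\label{eq:quarter}
\PP_T(T\subseteq\up,\ |\up|\le L)\ge\tfrac12-\alpha\ge\tfrac14 .
\end{equation}
Apply \eqref{eq:shift} to $\PP_{\{j\}}$ and $\PP_\emptyset$, and sum over $j$. This gives
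\begin{equation}\label{eq:first}
\frac p{16}\le e^{\mu^2}\sum_{j=1}^p\PP_\emptyset(j\in\up,\ |\up|\le L)\le e^{\mu^2}L .
\end{equation}

Next, for $|T|=s-1$ and $j\notin T$, let $E_{T,j}=\{T\subseteq\up,\ j\notin\up\}$. For a fixed set $S$ of size $s$, the $s$ events $E_{S\setminus\{j\},j}$ with $j\in S$ are disjoint, and each implies $S\not\subseteq\up$. So the average of $\PP_{T\cup\{j\}}(E_{T,j})$ over all pairs $(T,j)$ is at most $\alpha/s$.

On the event in \eqref{eq:quarter}, at least $p/2$ indices lie outside $\up$, and none of them lies in $T$. So the average of $\PP_T(E_{T,j})$ is at least $1/8$. By \eqref{eq:shift} and Jensen's inequality,
\[
\frac1{64}\le\frac{e^{\mu^2}\alpha}{s}.
\]
Multiplying this by \eqref{eq:first} proves the theorem.

For the corollary, take $G=R$ from Example 1 with $N=n$ and $q=p$. Then $X\in\mathcal X(s,\phi)$ by Lemma \ref{lem:design}, and $\mu^2=36n\phi^2a^2/\sigma^2$. The inequality just proved, with $L=3s\le p/2$, gives $e^{2\mu^2}\ge p/(3072\alpha)$.
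\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
(a) Use Example 3. For $s\le j\le p$, let $\beta^j$ equal $a$ on $T_j$ and zero elsewhere. By Lemma \ref{lem:design}, $\beta^j\in\Theta_X$. The vectors $X\beta^j$ agree in their first $s$ coordinates. Let $\nu$ share these coordinates and vanish elsewhere. Then $\|X\beta^j-\nu\|^2/\sigma^2=36/r$. Repeat the derivation of \eqref{eq:first} with $N(\nu,\sigma^2I_n)$ in place of $\PP_\emptyset$. It does not use coverage under this reference law, and it gives $(p-s+1)/16\le e^{36/r}L$.

(b) Take $\eta=\alpha$ in the definitions of $\Lambda$ and $\theta$, so that $1/r>4\Lambda$. Let $T\ne S_0$ be a compatible set of size $s$, and put $k=|S_0\setminus T|$. Write $(I-P_T)X\beta^0=X\delta$, where $\delta$ agrees with $\beta^0$ outside $T$.

If $\|\delta_{T\setminus S_0}\|_1\le\|\delta_{S_0\setminus T}\|_1$, then $\delta$ lies in the cone of $S_0$ and $\|\delta_{S_0}\|_1\ge ka$. Otherwise it lies in the cone of $T$ and $\|\delta_T\|_1\ge ka$. In both cases
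\[
\|X\delta\|^2\ge\sigma^2k^2/r>4\Lambda\sigma^2k .
\]
If $T$ fits at least as well as $S_0$, then
\[
\|X\delta+(P_{S_0\cup T}-P_T)\varepsilon\|\le\|(P_{S_0\cup T}-P_{S_0})\varepsilon\| .
\]
So one of the two projected noise vectors has squared norm above $\Lambda\sigma^2k$. Both projections have rank at most $k$, so by Lemma \ref{lem:noise} this has probability at most $2\theta^k$. There are at most $p^{2k}$ sets $T$ for each $k$, and $2\sum_{k\ge1}(p^2\theta)^k\le\alpha$.
\end{proof}

\end{document}
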